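# Fundamental domain projections in polylogarithmic depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Aslan, Platt and Sheard showed that a base of a permutation group $G\le S_n$ determines a projection of $\mathbb R^n$ onto a fundamental domain. Their algorithm is sequential, with up to $n-1$ steps, and for a badly chosen base the computation is P-hard. We prove that every permutation group has a base, computable in polynomial time, whose steps fall into $O(\log^2 n)$ batches, each decided by sorting. The projection for this base is therefore computed exactly by a network of polynomial size and polylogarithmic depth. For solvable groups $O(\log n)$ batches suffice, which is optimal.

We also give a variant which needs no sequential precomputation. It shows that projection onto a convex fundamental domain, and the choice of canonical coset representatives, are in NC for arbitrary permutation groups.

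## 1 Introduction

Suppose we wish to learn a function on $\mathbb R^n$ which is unchanged when a group $G\le S_n$ permutes the coordinates. One way to give this symmetry to a model is to replace each input by a preferred point of its orbit. For $G=S_n$ this means sorting the entries. The replacement is made at every evaluation of the model, so its depth adds to the depth of the model. Sorting parallelises extremely well, and we ask whether the same is true for every $G$.

### 1.1 Previous work

The main theorem of Aslan, Platt and Sheard [1, Theorem 2.7], which builds on [7], attaches to each base of $G$ an *ascending projection* $\pi_\uparrow$ onto a fundamental domain. There is one step for each base point, and each step uses the output of the one before. Short bases cannot solve the problem, because every base has at least $\log|G|/\log n$ points. For several familiar groups, [1] describes $\pi_\uparrow$ directly by sorting.

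The same domains occur as symmetry breaking inequalities in integer programming [12, 16]. Verschae, Villagra and von Niederhäusern [17] extend them to stabiliser chains of arbitrary vectors. Later work in machine learning studies learned canonicalisations [10] and their discontinuities [9].

On the parallel side, Babai, Luks and Seress [3] put membership testing and pointwise stabilisers in NC. This lets us move one tuple of points to another given tuple, but does not select a preferred target. Blaha and Luks [4] showed that Sims's sifting procedure is P-complete, and so are the standard canonical forms for graphs with bounded colour classes. They pointed out the gap with isomorphism testing for these graphs, which is in NC [13]. Recent parallel algorithms for transversals and coset intersection concern groups whose degree is logarithmic in the input size [11]. We know of no earlier projection of polylogarithmic depth which covers all permutation groups.

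### 1.2 Our contribution

The theorem of [1] leaves the base free. Our main result, Theorem 2.6, says that a simple rule for choosing it reduces the depth of $\pi_\uparrow$ to $(\log n)^{O(1)}$, for every $G$. The map is still the ascending projection, so all the conclusions of [1] continue to hold. The rule uses only orbits and stabilisers, although its analysis depends on the classification of finite simple groups.

Section 2 gives the construction. Section 3 contains examples, a lower bound on the number of batches, and a base for which the projection is P-hard. Section 4 treats the case where the group is part of the input. The two longer proofs are in the appendices.

## 2 Mathematical approach

Let $N=\{1,\dots,n\}$ with $n\ge2$. A permutation $g$ acts on $\mathbb R^n$ by moving the entry in position $j$ to position $g(j)$. Groups are given by generators. We write $H_b$ for a stabiliser and $H^\Omega$ for the group induced on a set $\Omega$. Logarithms are to base 2. NC refers to uniform Boolean circuits of polynomial size and polylogarithmic depth.

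### 2.1 Fundamental domains

**Definition 2.1** ([1]). A connected open set $\mathcal F\subset\mathbb R^n$ is a *fundamental domain* if each orbit meets $\overline{\mathcal F}$, and an orbit which meets $\mathcal F$ meets $\overline{\mathcal F}$ only once. A *projection* is a map $\pi(x)=\phi(x)\cdot x\in\overline{\mathcal F}$ with $\phi(x)\in G$.

A *vector base* is a sequence $v_1,\dots,v_k\in\mathbb R^n$ with $G_k=1$, where $G_i$ is the subgroup fixing $v_1,\dots,v_i$. The *ascending procedure* starts from $y=x$. At step $i$ it chooses $v\in G_{i-1}\cdot v_i$ minimising $\langle y,v\rangle$, and replaces $y$ by $g_i\cdot y$ for some $g_i\in G_{i-1}$ with $g_i\cdot v=v_i$. The next lemma is known [17], and we include its short proof.

**Lemma 2.2.** *The convex cone*
$$\mathcal F=\{x:\langle x,v_i\rangle<\langle x,v\rangle\text{ for all }i\text{ and all }v\in G_{i-1}\cdot v_i\setminus\{v_i\}\}$$
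*is a fundamental domain, and $g\cdot\mathcal F\cap\overline{\mathcal F}=\emptyset$ for $g\ne1$. Every run of the procedure ends in $\overline{\mathcal F}$, and a run without ties ends in $\mathcal F$.*

*Proof.* Step $i$ establishes the inequalities for $v_i$, weakly if there is a tie, and later steps preserve them. A generic input has no ties. So $\mathcal F$ is non-empty, and its closure is given by the weak inequalities. If $x\in\mathcal F$ and $g\in G_{i-1}\setminus G_i$, then
$$\langle g\cdot x,g\cdot v_i\rangle=\langle x,v_i\rangle<\langle x,g^{-1}\cdot v_i\rangle=\langle g\cdot x,v_i\rangle,$$
so $g\cdot x\notin\overline{\mathcal F}$. ∎

A *base* is a sequence $b_1,\dots,b_k\in N$ whose standard basis vectors form a vector base. Step $i$ then moves the smallest entry indexed by the orbit $G_{i-1}b_i$ to position $b_i$. Let $\hat x$ be the vector of ranks of the entries of $x$, with ties broken by a fixed order on $N$. The maps of [1] are $\phi_\uparrow(x)=g_k\cdots g_1$, taken from a run on $\hat x$, and $\pi_\uparrow(x)=\phi_\uparrow(x)\cdot x$. By Lemma 2.2 they do not depend on the choice of the $g_i$.

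### 2.2 Batches

We first describe sequences of steps which can be taken together.

**Definition 2.3.** A sequence $b_1,\dots,b_q\in N$ is a *batch* for $H\le S_n$ if the orbits of $H$ have $H$-invariant partitions into *cells* with the following property. For each $j$, the orbit of $b_j$ under $H_{b_1,\dots,b_{j-1}}$ is $Hb_j$ with the cells of $b_1,\dots,b_{j-1}$ removed.

A base *has $R$ batches* if it is a concatenation of $R$ sequences, each a batch for the pointwise stabiliser of the earlier ones.

We use the theorem of Babai, Luks and Seress [3] that the order of a permutation group, and generators for the pointwise stabiliser of any set, can be computed in NC. A standard consequence is that *transporters* are in NC: we can find $h\in H$ with $h(c_j)=b_j$ for all $j$, whenever one exists. To see this, let $H\wr S_2$ act on $N\times N$ and stabilise all the points $(c_j,b_j)$. Some generator of the stabiliser has the form $(u,v)\mapsto(h'(v),h(u))$, and this $h$ works.

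**Lemma 2.4.** *On a vector $y$ with distinct entries, all the steps of a batch can be carried out by sorting and computing one transporter.*

*Proof.* Within each $H$-orbit, sort the cells by their smallest entry of $y$. If $b_j$ is the $a$th point of the batch in its orbit, let $c_j$ be the position of the smallest entry in the $a$th cell of that orbit.

We claim that the product of the sequential steps sends each $c_j$ to $b_j$. Let $h'\in H$ be the product of the first $j-1$ steps. It permutes the cells, and by induction it sends $c_1,\dots,c_{j-1}$ to $b_1,\dots,b_{j-1}$. The set searched at step $j$ is therefore the image under $h'$ of $Hb_j$ with the cells of $c_1,\dots,c_{j-1}$ removed. On the latter set $y$ is smallest at $c_j$. So step $j$ sends $h'(c_j)$ to $b_j$, and later steps fix $b_j$.

Any other transporter from $(c_j)$ to $(b_j)$ differs from this product by an element of $H_{b_1,\dots,b_q}$. It therefore results from another valid choice at the last step. ∎

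### 2.3 Choosing the base

Let $\Delta$ be an orbit of $H$. Call an $H$-invariant partition of $\Delta$ *free* if it has at least two cells and $H$ is transitive on the ordered pairs of points from different cells.

**Lemma 2.5.** *A free partition is refined by every $H$-invariant partition of $\Delta$ with at least two cells. In particular it is unique.*

*Proof.* An invariant equivalence relation which relates one pair from different cells relates all such pairs, and so has a single class. ∎

Let $\mathcal P_H(\Delta)$ be the free partition if there is one, and $\{\Delta\}$ otherwise. To find it, test for each $H$-orbit on $\Delta\times\Delta$ whether its complement is an equivalence relation.

Start with $H=G$ and an empty base, and repeat the following *round* until $H=1$.

1. List the orbits of $H$ with more than one point in non-decreasing order of size. Put $K=H$.
2. Give each orbit $\Delta$ in the list a *turn*. Put $D=\Delta$. While $D$ is a non-empty orbit of $K$, append a point $b\in D$ to the base, replace $K$ by $K_b$, and delete from $D$ the cell of $\mathcal P_H(\Delta)$ containing $b$.
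3. Replace $H$ by $K$.

By construction, each round appends a batch for $H$. Appendix A bounds the number of rounds and so proves our main theorem.

**Theorem 2.6.** *For every $G\le S_n$, this algorithm finds in polynomial time a base with $O(\log^2n)$ batches, and with at most $3.25\log n$ batches if $G$ is solvable.*

*For this base, $\pi_\uparrow$ is a projection onto a convex fundamental domain, and $\phi_\uparrow(x)$ is computed from the pairwise comparisons of the entries of $x$ by a Boolean circuit of size $n^{O(1)}$ and depth $(\log n)^{O(1)}$. The circuit can be built in polynomial time. All implied constants are independent of $G$.*

**Corollary 2.7.** *On $[0,1]^n$, this projection is computed exactly by a network of threshold and ReLU units with polynomial size and polylogarithmic depth.*

*Proof.* Comparisons and Boolean gates are threshold units. They produce the matrix $P$ of $\phi_\uparrow(x)$, and the $i$th output is $\sum_j\operatorname{ReLU}(x_j+P_{ij}-1)$. ∎

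## 3 Examples and results

### 3.1 Sets, matrices and graphs

For $S_n$ the cells are single points. There is one batch, and it sorts the input.

Let $S_a\times S_b$ permute the rows and columns of a matrix, with $a,b\ge3$. The first batch moves the smallest entry to a corner. The second sorts the rest of its row and column. This recovers the projection used in [1] for CICY matrices.

Let $S_m$ act on the edges of a weighted complete graph, with $m\ge8$. The algorithm can choose $\{1,2\}$ in the first round, $\{1,3\}$ in the second, and all remaining edges $\{1,j\}$ in the third. Here it matters that small orbits come first. Always starting with the largest orbit would give one new disjoint edge per round, for about $m/2$ rounds.

### 3.2 A group which needs many batches

**Proposition 3.1.** *Let $G$ be the automorphism group of a complete binary tree, acting on its $n$ leaves. This is a solvable group for which every base needs at least $\frac12\log n$ batches.*

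*Proof.* The non-trivial orbits of the pointwise stabiliser $H$ of a set of leaves are the leaf sets of the maximal subtrees, of positive height, which avoid that set. If a batch takes two points from one orbit, then $H$ is 2-transitive on the cells of that orbit. As $H$ is a 2-group, there are only two cells. So a batch takes at most two points from any orbit. From a subtree of height $j\ge2$ it leaves untouched a subtree of height $j-2$. ∎

### 3.3 A base for which the projection is hard

The next example is in the spirit of [4], and shows that the choice of base is essential.

**Proposition 3.2.** *Computing $\phi_\uparrow$ for a prescribed base is P-hard, even for elementary abelian 2-groups with orbits of size at most 8. If the circuit bounds of Theorem 2.6 held for all bases, every problem in P would have circuits of polynomial size and polylogarithmic depth.*

*Proof.* Take a NAND circuit with nodes $1,\dots,q$ in topological order, and let $G=\mathbb Z_2^q$. For an input node $j$, let $u\in G$ translate a copy of $\mathbb Z_2$ by $u_j$. On this copy let $x$ be 0 at the input bit and 1 at the other point. For a gate $j$ with predecessors $a,b$, let $u$ translate a copy of $\mathbb Z_2^3$ by $(u_a,u_b,u_j)$. Here let $x$ be 0 on the graph of NAND and 1 elsewhere.

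As base take the zero of each copy, in order. Step $j$ cannot alter the first $j-1$ coordinates of the accumulated group element, and it sets coordinate $j$ to the value of node $j$. So $\phi_\uparrow(x)$ lists the values of all the nodes. The group and base depend only on the circuit, which gives the second statement. ∎

## 4 Projections without precomputation

In Theorem 2.6 the base is found sequentially, once for each group. If we allow vector bases, then this stage can be parallelised too. The procedure now compares sums of entries, as the averaging projections of [1] do. Both results below are proved in Appendix B.

**Theorem 4.1.** *There is an NC algorithm which, given generators of $G\le S_n$ and $x\in\mathbb Q^n$, returns $\phi(x)\in G$ with $\phi(x)\cdot x\in\overline{\mathcal F}$. Here $\mathcal F$ is a convex polyhedral fundamental domain which depends only on $G$.*

**Corollary 4.2.** *The following can be computed in NC.*

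1. *For $G\le S_n$ and $\sigma\in S_n$, an element of the coset $G\sigma$ which depends only on that coset.*
2. *For groups with orbits of bounded size, a projection which is $G$-invariant at every input, including the boundary. In particular, graphs with bounded colour classes have canonical forms in NC.*

The second statement closes the gap noted in [4], by using canonical forms different from those shown there to be P-complete.

## 5 Conclusion

Every permutation group admits a fundamental domain projection of polylogarithmic depth, and it may be taken to be the ascending projection of [1]. The worst case number of batches is $\Theta(\log n)$ for solvable groups. For general groups it lies between $\Omega(\log n)$ and $O(\log^2n)$, and we have not determined it.

The exponent in the circuit depth includes that of [3], and we make no claim about practical running times. Theorem 2.6 also does not alter the behaviour of $\pi_\uparrow$ on the boundary of the domain.

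## References

1. B. Aslan, D. Platt, D. Sheard. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.
2. L. Babai. Graph isomorphism in quasipolynomial time. STOC 2016; arXiv:1512.03547.
3. L. Babai, E. Luks, Á. Seress. Permutation groups in NC. STOC 1987.
4. K. Blaha, E. Luks. P-complete permutation group problems. *Congr. Numer.* 100, 1994.
5. P. Cameron. Finite permutation groups and finite simple groups. *Bull. London Math. Soc.* 13, 1981.
6. M. Furst, J. Hopcroft, E. Luks. Polynomial-time algorithms for permutation groups. FOCS 1980.
7. J. Dixon, A. Majeed. Coset representatives for permutation groups. *Portugal. Math.* 45, 1988.
8. J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
9. N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML 2024.
10. S.-O. Kaba, A. Mondal, Y. Zhang, Y. Bengio, S. Ravanbakhsh. Equivariance with learned canonicalization functions. ICML 2023.
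11. M. Levet. Parallel algorithms for group isomorphism via code equivalence. arXiv:2604.13953, 2026.
12. L. Liberti, J. Ostrowski. Stabilizer-based symmetry breaking constraints for mathematical programs. *J. Global Optim.* 60, 2014.
13. E. Luks. Parallel algorithms for permutation groups and graph isomorphism. FOCS 1986.
14. A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
15. P. Pálfy. A polynomial bound for the orders of primitive solvable groups. *J. Algebra* 77, 1982.
16. D. Salvagnin. Symmetry breaking inequalities from the Schreier–Sims table. CPAIOR 2018.
17. J. Verschae, M. Villagra, L. von Niederhäusern. On the geometry of symmetry breaking inequalities. IPCO 2021.
18. T. Wolf. Solvable and nilpotent subgroups of $GL(n,q^m)$. *Canad. J. Math.* 34, 1982.

## A Proof of Theorem 2.6

Every round splits every non-trivial orbit. An orbit can only be split many times if a large alternating group is losing a few points at a time. In A.2 we attach a potential to such an alternating group and show that a round halves it. In A.3 we follow one point of $N$ and count the rounds. The notions of support and affected point are borrowed from Babai [2].

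### A.1 Facts about permutation groups

A group is a *giant* on a set $\Gamma$ if it induces $\operatorname{Alt}(\Gamma)$ or $\operatorname{Sym}(\Gamma)$. Put $\ell=\lceil\log n\rceil$ and $M=C\ell$, where $C$ is a sufficiently large absolute constant. We use four known results.

**(F1)** (Cameron [5], Maróti [14].) A primitive group $L$ of degree $d$ either has $\log|L|=O(\log^2d)$ or is a *Cameron group*. The latter means that there are $r$ disjoint *alphabets*, each with $m$ *letters*, and an integer $1\le e\le m/2$, such that the points are the sets with $e$ letters from each alphabet, and $A_m^r\le L\le S_m\wr S_r$. Since $d=\binom me^r$, we have $er\le\log d$ and $m^r\le d$.

**(F2)** ([8, Theorem 5.2A].) Let $A$ be a giant on $\Gamma$, with $|\Gamma|\ge M$, and let $B\le A$ have index at most $n$. There is a unique set $S\subset\Gamma$ with $|S|\le\ell$ such that $B$ preserves $S$ and $B^\Gamma\ge\operatorname{Alt}(\Gamma\setminus S)$. We call $S$ the *support* of $B$. It contains every $B$-invariant set of size at most $\ell$.

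**(F3)** (Unaffected Stabilizer Theorem [2].) Let $A\le S_n$ act as a giant on a set $\Gamma$, with $|\Gamma|>\max\{8,2+\log n\}$. Let $U$ be the set of $b\in N$ for which $A_b$ is a giant on $\Gamma$. Then the pointwise stabiliser of $U$ in $A$ is a giant on $\Gamma$.

**(F4)** ([8, Section 5.5].) A 2-transitive group of degree at most $n$ which has a section $A_m$ with $m\ge M$ is a giant.

### A.2 Following a giant through a round

Let $b_1,\dots,b_k$ be the base found by the algorithm, and let $G_i$ fix its first $i$ points. We refer to $i$ as the *time*. Let $J\le G$ act on some set containing a point $z$, and put
$$\tilde G_i=G_i\cap J,\qquad \Gamma_i=\tilde G_i\,z.$$
Call $i$ *early* if $|\Gamma_i|\ge M$. In this subsection we assume that $\tilde G_i$ is a giant on $\Gamma_i$ at all early times.

For early $i$ and $b\in N$, let $S_i(b)\subset\Gamma_i$ be the support of $(\tilde G_i)_b$. Then $S_i(gb)=gS_i(b)$ for $g\in\tilde G_i$. Call $b$ *affected at time $i$* if $S_i(b)\ne\emptyset$. Affected points exist by (F3), so we may define
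$$s_i=\min\{|G_ib| : b\text{ is affected at time }i\}.$$

For early times $i\le i'$ we have
$$S_i(b)\cap\Gamma_{i'}\ne\emptyset\quad\Longrightarrow\quad b\text{ is affected at time }i',\tag{1}$$
because $(\tilde G_{i'})_b$ preserves this intersection. Any non-empty $S_i(b)$ can be moved by $\tilde G_i$ so as to meet $\Gamma_{i'}$. Hence a $G_i$-orbit which contains a point affected at time $i$ also contains one affected at time $i'$. In particular $s_i$ is non-increasing.

**Proposition A.1.** *Suppose a round runs from time $p$ to an early time $p'$, and $G_pJ=G_{p'}J$. Then $s_{p'}\le s_p/2$.*

*Proof.* The hypothesis gives
$$G_u=G_{u'}\tilde G_u=\tilde G_uG_{u'}\qquad(p\le u\le u'\le p').\tag{2}$$
Suppose that $s_{p'}>s_p/2$. Let $\Delta$ be the first orbit in the list for this round which contains a point affected at time $p$. The list is ordered by size, so $|\Delta|=s_p$. We shall show that the turn of $\Delta$ never ends.

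At each time $u\in[p,p']$ the set $\Delta$ contains affected points. Each has a $G_u$-orbit of size at least $s_{p'}>|\Delta|/2$. So they all lie in a single $G_u$-orbit, which we call $A_u$. Define a $G_u$-invariant partition $\mathcal Q_u$ of $A_u$ by putting $b$ and $b'$ in the same cell when
$$S_u(gb)=S_u(gb')\quad\text{for all }g\in G_u.$$
Let $t$ be the time at which the turn of $\Delta$ begins.

**Claim 1.** *We have $A_t=\Delta$ and $\mathcal Q_t=\mathcal Q_p$.*

Let $R\trianglelefteq\tilde G_p$ be the pointwise stabiliser of the points unaffected at time $p$. These include $b_{p+1},\dots,b_t$, by the choice of $\Delta$, so $R\le\tilde G_t$. By (F3), $R$ is a giant on $\Gamma_p$. Hence $\Gamma_t=\Gamma_p$.

For $b\in N$, let $S$ be the support of $R_b$. Then $S\supseteq S_t(b)\supseteq S_p(b)$. The group $(\tilde G_p)_b$ normalises $R_b$ and so preserves $S$, which gives $S\subseteq S_p(b)$. Thus $S_t=S_p$.

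Take $b\in\Delta$ affected at time $p$. All points of $\tilde G_pb$ are affected at time $t$, so they lie in $A_t$. By (2), $\Delta=G_t\tilde G_pb=A_t$. Finally $G_p=\tilde G_pG_t$, so in the definition of $\mathcal Q_p$ it is enough to take $g\in G_t$. Therefore $\mathcal Q_p=\mathcal Q_t$. □

**Claim 2.** *Let $t\le u<p'$ and suppose $b=b_{u+1}$ lies in $A_u$. Then $A_{u+1}$ is $A_u$ with the $\mathcal Q_u$-cell of $b$ removed. The partition $\mathcal Q_u$ is free for $G_u$ and has at least $M$ cells, and $G_{u+1}$ is primitive on the remaining cells.*

Since $G_{u+1}$ fixes $b$, equation (2) gives $A_u=\tilde G_ub$. So the sets $S_u(b')$ for $b'\in A_u$ have a common non-zero size, and every subset of $\Gamma_u$ of that size occurs. As $S_u$ is constant on cells, there are at least $|\Gamma_u|\ge M$ cells.

Let $b'\in A_u$ lie outside the cell of $b$, and choose $g\in G_u$ with $S_u(gb)\ne S_u(gb')$. Write $g=jh$ with $j\in\tilde G_u$ and $h\in G_{u+1}$. Then $S_u(b)\ne S_u(hb')$. These sets have the same size, so $S_u(hb')$ meets $\Gamma_u\setminus S_u(b)$. The latter set is $\Gamma_{u+1}$, since $u+1$ is early. By (1), $hb'$ is affected at time $u+1$, and so $b'\in A_{u+1}$.

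The complement in $A_u$ of the cell of $b$ is thus a non-empty $G_{u+1}$-invariant subset of the orbit $A_{u+1}$, and hence equals it. This also shows that $\mathcal Q_u$ is free.

In particular $G_u$ is 2-transitive on the cells. An element of $\tilde G_u$ which fixes every cell fixes every $S_u(b')$ with $b'\in A_u$, and so acts trivially on $\Gamma_u$. The group induced on the cells therefore has $\operatorname{Alt}(\Gamma_u)$ as a section, and is a giant by (F4). The subgroup $G_{u+1}$ has index at most $n$ and is transitive on the remaining cells. By (F2) it is a giant on them, and so is primitive. □

Now put $\mathcal P=\mathcal P_{G_p}(\Delta)$. We show by induction on $u\ge t$ that the turn is still running at time $u$ with $D=A_u$, and that $\mathcal Q_u$ is the restriction of $\mathcal P$ to $A_u$.

At time $t$ the set $D=\Delta=A_t$ is an orbit, so the algorithm chooses $b_{t+1}\in A_t$. By the two claims, $\mathcal Q_t$ is $G_p$-invariant and free for the subgroup $G_t$. It is therefore free for $G_p$, and equals $\mathcal P$.

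Assume the statement for $u$. By Claim 2 the next value of $D$ is $A_{u+1}$. This is an orbit, so the algorithm chooses a further point from it. Claim 2 now applies at time $u+1$, and shows that $\mathcal Q_{u+1}$ is free. By Lemma 2.5 the remaining cells of $\mathcal Q_u$ refine $\mathcal Q_{u+1}$. As $G_{u+1}$ is primitive on those cells, the two partitions agree.

This completes the induction. It is a contradiction, since $D$ shrinks at every step. ∎

### A.3 Counting rounds

Fix $\omega\in N$, and choose a maximal chain of blocks of $G$,
$$G\omega=\Sigma_0\supsetneq\Sigma_1\supsetneq\dots\supsetneq\Sigma_h=\{\omega\}.$$
The setwise stabiliser of $\Sigma_{j-1}$ induces a primitive group $L_j$ on the $d_j$ translates of $\Sigma_j$ inside $\Sigma_{j-1}$. We have $\sum_j\log d_j\le\log n$.

Form a list of *items* $z_1,\dots,z_f$ by going through $j=1,\dots,h$. If $L_j$ is not a Cameron group, list the block $\Sigma_j$. Otherwise list the $r$ alphabets of $L_j$, followed by the $er$ letters which make up $\Sigma_j$. Put $J_0=G$, and let $J_a$ be the stabiliser of $z_a$ in $J_{a-1}$. This makes sense because the items for $j$ determine $\Sigma_j$. Each index $|J_{a-1}:J_a|$ is at most $n$, and $J_f\le G_\omega$.

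Let $\Gamma_i^a=(G_i\cap J_{a-1})z_a$. These orbits decrease with $i$, and
$$|G_iJ_a/J_a|=|\Gamma^1_i|\cdots|\Gamma^a_i|.\tag{3}$$

Consider a round from time $p$ to time $p'$ such that $G_p$ moves $\omega$. At its turn, the orbit $G_p\omega$ has either split already or has one of its points fixed. So $G_{p'}\omega\ne G_p\omega$, and hence $G_{p'}J_f\ne G_pJ_f$. By (3), some $\Gamma^a$ shrinks during the round. *Charge* the round to the first such item $z_a$. Then (3) gives
$$G_pJ_{a-1}=G_{p'}J_{a-1}.\tag{4}$$
We bound the charges for each kind of item.

*Blocks.* Each charge to $z_a=\Sigma_j$ makes the image of $G_i\cap J_{a-1}$ in $L_j$ strictly smaller. There are at most $\log|L_j|=O(\log^2d_j)$ such charges.

*Alphabets.* Each alphabet has an orbit of size at most $r$. The alphabets of $L_j$ receive at most $r^2\le\log^2d_j$ charges in all.

*Letters.* Let $z_a$ be a letter of $L_j$. We first check the assumption of A.2 for $J=J_{a-1}$ and $z=z_a$. Let $J^*\ge J$ be the stabiliser of $\Sigma_{j-1}$ and of the alphabet containing $z$. It is a giant on that alphabet. Every index in the chain
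$$J^*\ge J^*\cap J_1\ge\dots\ge J^*\cap J_{a-1}=J\ge J\cap G_1\ge J\cap G_2\ge\cdots$$
is at most $n$. By (F2) and induction, each group in the chain is a giant on its orbit of $z$, for as long as that orbit has size at least $M$.

By (4) and Proposition A.1, each round which is charged to $z_a$ and ends at an early time halves $s_i$. There are at most $\ell$ of these. Any other round charged to $z_a$ shrinks $\Gamma^a$ to a size below $M$, so there are at most $M$ of those. The list contains at most $\sum_j\log d_j\le\ell$ letters.

The number of rounds which begin with $\omega$ not yet fixed is therefore at most
$$\sum_jO(\log^2d_j)+\ell(\ell+M)=O(\log^2n).$$

### A.4 Completing the proof

Apply A.3 to a point $\omega$ which is still moved at the start of the last round. This shows that there are $O(\log^2n)$ rounds. If $G$ is solvable, list only the blocks $\Sigma_j$. The Pálfy–Wolf theorem [15, 18] says that a solvable primitive group of degree $d$ has order at most $d^{3.25}$. The count for blocks then gives at most $3.25\log n$ rounds.

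Orbits and stabilisers are computable in polynomial time by Sims's method [6], and hence so are the base, the cells, and generators for each group $H$. The domain is given by Lemma 2.2. The circuit obtains $\hat x$ from the comparisons and applies Lemma 2.4 once for each batch, with these data built in. Sorting and transporters are in NC, which gives the stated size and depth. ∎

## B Proofs for Section 4

We build a vector base and run the ascending procedure as we go. Throughout, $H$ is the stabiliser of the vectors chosen so far. Each new vector will have an orbit of size at most $n$ under the stabiliser of its predecessors. All choices defining the base are made lexicographically from sets determined by $G$, so the base depends only on $G$. After each step we replace the generators of $H$ by at most $n^2$ coset representatives for its chain of point stabilisers, which is possible in NC [3].

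### B.1 Selecting independent actions

Fix $\beta\ge2$. A *gadget* is a pair $(\Omega,T)$ of $H$-sets such that:

- $1<|H^\Omega|\le|T|^\beta$, and the kernel on $\Omega$ acts trivially on $T$;
- every normal subgroup of $H$ which is non-trivial on $\Omega$ is transitive on $T$.

Given gadgets $(\Omega_i,T_i)$, let $K_i$ be the kernel of $H$ on $\Omega_1\sqcup\dots\sqcup\Omega_{i-1}$. *Select* $i$ if $K_i$ is non-trivial on $\Omega_i$. These tests can be made simultaneously in NC.

**Lemma B.1.** *The group $H$ is transitive on the product of the selected $T_i$. If $H'$ is a point stabiliser in this action and $\Omega=\bigsqcup_i\Omega_i$, then*
$$\log|H'^{\,\Omega}|\le(1-1/\beta)\log|H^\Omega|.$$

*Proof.* For selected $i$, the group $K_i$ is transitive on $T_i$ and trivial on all earlier $T_j$. This gives transitivity. With products taken over the selected indices,
$$|H^\Omega|=\prod|K_i^{\Omega_i}|\le\Big(\prod|T_i|\Big)^\beta.$$
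The subgroup $H'$ has index $\prod|T_i|$ and contains the kernel on $\Omega$. ∎

We call the passage from $H$ to $H'$ a *parallel step*. Since $\log|H|\le n\log n$, at most $O(\beta\ell)$ consecutive parallel steps are possible if the set $\Omega$ never grows.

### B.2 Two kinds of gadget

As in [3], form a *structure forest* for $G$. Its roots are the orbits, its nodes are blocks, its leaves are points, and the stabiliser of each node is primitive on its children. It has depth at most $\ell$. It is found in NC by repeatedly passing to minimal blocks, which are connected components of orbital graphs.

Take $\beta=C'\ell^4$ for a sufficiently large constant $C'$. Call a node *large* if the group induced on its children has order above $2^\beta$. By (F1), this is a Cameron group with $m\ge M$. For a letter $\gamma$, let $V(\gamma)\subset N$ be the union of the children which contain $\gamma$.

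These sets can be found in NC, in the manner of [3]. Join two children if they differ by exchanging one letter. This graph is the smallest non-diagonal orbital, since it has valency $er(m-e)$ and the others have valency at least $\binom{m-e}2$. Suppose an edge from $X$ to $X'$ exchanges $\gamma$ for $\gamma'$. The common neighbours of $X$ and $X'$ form cliques of sizes $m-e-1$ and $e-1$, with no edges between them. A child contains $\gamma$ exactly when it is closer to $X$ than to some member of the larger clique. Two letters share an alphabet exactly when some edge exchanges them.

**Lemma B.2.** *Let $L$ be the group induced on the letters of a large node by its stabiliser in $H$. Let $\Gamma$ be an orbit, inside an alphabet, of the stabiliser in $L$ of that alphabet. If $|\Gamma|\ge M$, then $L$ contains $\operatorname{Alt}(\Gamma)$, acting trivially on all other letters.*

*Proof.* This holds for $H=G$. Fixing one more vector replaces $L$ by a subgroup $L'$ of index at most $n$. Let $\Gamma$ be such an orbit for $L$, and let $S$ be the support of $L'\cap\operatorname{Alt}(\Gamma)$. This subgroup is normalised by the stabiliser of the alphabet in $L'$, which therefore preserves $S$. So the only orbit inside $\Gamma$ which can still have size at least $M$ is $\Gamma\setminus S$, and $L'\ge\operatorname{Alt}(\Gamma\setminus S)$. ∎

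*Primitive gadgets.* Let $\Omega$ be a family of at least two disjoint subsets of $N$ on which $H$ is primitive, with $|H^\Omega|\le2^\beta$. Let $T$ consist of their indicator vectors. This is a gadget, because a non-trivial normal subgroup of a primitive group is transitive.

*Giant gadgets.* Let $\Omega$ be an $H$-orbit of letters of a large node fixed by $H$. Suppose its non-empty intersections with the alphabets are $\Gamma_1,\dots,\Gamma_\rho$, of common size $\mu\ge M$. Let $T$ consist of the tuples $(w_1,\dots,w_{\mu-2})$ with
$$w_j=\sum_{a=1}^\rho\mathbf 1_{V(\gamma_{aj})},\qquad\gamma_{a1},\dots,\gamma_{a,\mu-2}\text{ distinct letters of }\Gamma_a.$$
The vector $w_j$ determines its letters: they are the letters common to all children on which it is maximal. So $|T|=(\mu!/2)^\rho$, and at most $m^r\le n$ vectors occur in these tuples. By Lemma B.2, $H^\Omega$ contains $\prod_a\operatorname{Alt}(\Gamma_a)$. This is its unique minimal normal subgroup, and it is transitive on $T$. Also $|H^\Omega|\le(\mu!)^\rho\rho!\le|T|^2$. So $(\Omega,T)$ is a gadget.

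In a parallel step we append to the base one element of each selected $T_i$. As $H$ is transitive on their product, the ascending procedure makes its choices in the different $T_i$ independently, exactly as in Lemma 2.4. In a primitive gadget it takes a set with the smallest sum of entries. In a giant gadget it sorts each $\Gamma_a$ by the sums of entries over the sets $V(\gamma)$. One transporter, for the action on polynomially many vectors, then carries out all these choices. So a parallel step is in NC.

### B.3 Proof of Theorem 4.1

Suppose $H$ fixes every node of depth $j$. We make it fix every node of depth $j+1$ in two phases.

*First phase.* Take parallel steps with all the giant gadgets of the nodes of depth $j$, recomputing them after each step. Their union never grows, so none remains after $O(\beta\ell)$ steps.

Now $H$ induces a group of order at most $2^\beta$ on each of its orbits $O$ of nodes of depth $j+1$. This is immediate if the parent is not large. If the parent is large, a child consists of at most $\ell$ letters, each with an $H$-orbit of size at most $\ell M$. The action on $O$ then factors through an action on at most $\ell^2M$ letters, and $(\ell^2M)!\le2^\beta$.

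*Second phase.* Keep this list of sets $O$. A *pass* begins by choosing, for each $O$ on which $H$ acts non-trivially, a non-trivial $H$-orbit in $O$ and a system of maximal proper blocks on it. Taking the union of the nodes in each block gives a primitive gadget. Take parallel steps with these gadgets, discarding each one when $H$ ceases to be primitive on it.

After $O(\beta\ell)$ steps no gadget remains, so each non-trivial $H^O$ has been replaced by a proper subgroup. After $\beta$ passes, $H$ fixes every node of depth $j+1$.

We reach $H=1$ after $O(\beta^2\ell^2)$ parallel steps in all. We have then built a vector base and completed a run of the ascending procedure, so Lemma 2.2 applies. ∎

### B.4 Proof of Corollary 4.2

For the first statement, let $x^0_j=(n+1)^j$ and $x=\sigma\cdot x^0$. The base vectors have entries in $\{0,\dots,n\}$, so no ties occur. By Lemma 2.2, $\phi(x)\sigma$ is the unique element of $G\sigma$ which sends $x^0$ into $\mathcal F$.

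For the second, let $O_\Delta$ be the $G$-orbit of the restriction $x|_\Delta$, for each orbit $\Delta$ of $G$ on $N$. These sets have bounded size, so we may take $\beta$ constant. Run the second phase on them with two changes. First, take $\Omega=T$ to be a system of maximal proper blocks on the $H$-orbit of the current restriction, whenever that orbit is non-trivial. Second, in each selected gadget move the block containing that restriction to the lexicographically first block.

After a step, the new $H$-orbit of the current vector consists of those vectors in the old orbit whose restrictions lie in the chosen first blocks. By induction, this orbit and $H$ depend only on $G$ and $G\cdot x$. After $\beta$ passes the orbit is a single point. Applying Theorem 4.1 to that point gives a projection which is invariant everywhere.

For a coloured graph, number the vertices so that the colour classes are consecutive intervals, and let the product of their symmetric groups act on pairs of vertices. The orbits have bounded size, and the projection of the adjacency vector is a canonical form. ∎
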